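# Restricted Isometry Does Not Suffice for Efficient Kronecker-Supported Sparse Recovery under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector is Kronecker-supported when its support is a Cartesian product of small index sets. Multi-stage recovery reconstructs such vectors in polynomial time when the measurement matrix is a Kronecker product with a small restricted isometry constant (RIC) over this model. We ask how much of the assumption on the matrix can be removed. For a fixed number of modes, we show that any fixed number of Kronecker summands can be allowed, provided the RIC is below a threshold depending on both numbers. Our main result is that the structure cannot be dropped altogether. Under the randomized Exponential Time Hypothesis, for every fixed $\delta>0$, no polynomial-time algorithm recovers Kronecker-supported vectors from all matrices with RIC at most $\delta$. This worst-case bound holds with two modes, without noise, and with the isometry assumed at any fixed multiple of the sparsity. It also excludes estimates having any fixed positive correlation with the signal. The proof combines self-dual Dirac combs with an inverse theorem for orthogonal pairs over finite fields.

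## 1 Introduction

We consider the recovery of a tensor of size $N_I\times\cdots\times N_1$, written as a vector $\boldsymbol x$, from

$$\boldsymbol y=\boldsymbol H\boldsymbol x+\boldsymbol n. \tag{1}$$

He & Joseph (2026) study Equation 1 for $\boldsymbol H=\otimes_{i=I}^1\boldsymbol H_i$ under standard, hierarchical, and Kronecker-supported sparsity. Their multi-stage recovery (MSR) algorithm has an error guarantee in all three models when each factor has $\delta_{3s_i}(\boldsymbol H_i)<1/\sqrt3$.

For the first two models, the product form of $\boldsymbol H$ is not needed for polynomial running time. Iterative hard thresholding (IHT) and its variants work for every matrix with a small RIC over the model (Blumensath, 2011; Roth et al., 2020). For the third model, He & Joseph observe that exact thresholding is NP-hard, and they leave its practical substitute without a guarantee. This raises the question of whether a better thresholding rule, or an entirely different algorithm, could put the third model on the same footing.

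Our contributions are as follows:

- *Lower Bound*: Under the randomized Exponential Time Hypothesis (rETH), no constant bound on the Kronecker-supported RIC suffices for polynomial-time recovery from general matrices (Theorem 2). The hard instances are noiseless and have the optimal number of rows up to a constant factor. Their isometry property holds for all vectors supported in a small product set, with no rank restriction.
- *Extension of the Guarantee*: For sums of $R$ Kronecker products, a thresholding algorithm succeeds once the RIC is below a constant depending only on $R$ and $I$ (Theorem 1). With two modes of size $N$, the conditional hardness already appears for $R\le N^\eta$, for every fixed $\eta>0$ (Corollary 1).
- *Proof Technique*: We construct a near-isometry whose output on the hidden solution is known in advance. Its analysis rests on an unconditional inverse theorem for orthogonal pairs (Lemma 3).

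**Related works:** Model-based compressed sensing (Baraniuk et al., 2010) needs a projection onto the model, which Hegde et al. (2015) relax to approximate head and tail projections. The closest work is Foucart et al. (2020), where the symmetric two-mode model is called bisparsity. They give a tail projection and deduce from the densest subgraph problem that constant-factor head projections are intractable. This obstructs one family of algorithms but does not bound the complexity of recovery, since a projection must handle arbitrary inputs while a decoder only sees $\boldsymbol H\boldsymbol x$ for a near-isometry $\boldsymbol H$.

Other lower bounds address different problems. Manurangsi (2017) proves that densest subgraph is inapproximable under ETH. Planted clique reductions for submatrix problems (Ma & Wu, 2015; Brennan et al., 2018) concern noisy observations. Koiran & Zouzias (2014) concern certifying the isometry, which we take as a promise. Lin et al. (2026) concern the dependence of sparse least squares on the restricted condition number, which for us is arbitrarily close to one on the model. We know of no earlier hardness result for recovery under a small Kronecker-supported RIC.

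We borrow several ideas. The Fourier duality of subgroups is the extremal case of the uncertainty principle (Donoho & Stark, 1989). Lemma 3 is related to approximate duality (Ben-Sasson et al., 2014). Its proof uses a pigeonhole argument from sum-product theory (Bourgain et al., 2004) and a special case of the almost invariant subspace theorem (Wagner, 1998; Kazhdan & Polishchuk, 2021), which we prove directly. Packing Boolean variables into a larger alphabet is standard; see Traxler (2008).

**Notation and preliminaries:** We write $[N]=\{1,\dots,N\}$, $\mathbf{Id}$ for an identity matrix, $\mathbf 1_S$ for an indicator vector, and $\|\cdot\|$ for the Euclidean norm. A *box* of size $\boldsymbol s=(s_I,\dots,s_1)$ is a set $S_I\times\cdots\times S_1$ with $|S_i|\le s_i$. A scalar $s$ stands for $(s,\dots,s)$.

Let $\mathcal K_{\boldsymbol s}$ be the set of vectors vanishing outside some such box. It is the closure of the set of Kronecker-supported vectors. The *Kronecker-supported RIC* is

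$$\delta^\square_{\boldsymbol s}(\boldsymbol H)=\max\left\{\big|\|\boldsymbol H\boldsymbol x\|^2-1\big|:\boldsymbol x\in\mathcal K_{\boldsymbol s},\ \|\boldsymbol x\|=1\right\}.$$

A vector is *$\boldsymbol s$ hierarchically sparse* if it has at most $s_I$ nonzero mode-$I$ slices, each of which is $(s_{I-1},\dots,s_1)$ hierarchically sparse. Every vector in $\mathcal K_{\boldsymbol s}$ has this property.

The hypothesis rETH states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$.

## 2 Recovery Beyond a Single Kronecker Product

We first restate the MSR guarantee in terms of $\delta^\square$. Let $\boldsymbol H=\otimes_i\boldsymbol H_i$ satisfy $\delta^\square_{3\boldsymbol s}(\boldsymbol H)\le\delta<1$. Test the isometry on product vectors, fixing a sparse unit vector in every mode except $i$. This shows that a multiple of $\boldsymbol H_i$ has standard RIC at most $\delta$ at order $3s_i$. Rescaling the factors only rescales $\boldsymbol y$. Hence, *for Kronecker products, $\delta^\square_{3\boldsymbol s}(\boldsymbol H)<1/\sqrt3$ suffices for efficient recovery.*

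Now let

$$\boldsymbol H=\sum_{r=1}^R\otimes_{i=I}^1\boldsymbol H_{i,r},\qquad \boldsymbol H_{i,r}\in\mathbb R^{M_i\times N_i}. \tag{6a}$$

Every matrix has this form for some $R$. The next lemma transfers bounds from boxes to hierarchical supports, where exact thresholding is easy.

**Lemma 1.** *Let $\boldsymbol L$ be a sum of $D$ Kronecker products with $\|\boldsymbol L\boldsymbol w\|\le\beta\|\boldsymbol w\|$ on $\mathcal K_{\boldsymbol t}$. Then every $\boldsymbol t$ hierarchically sparse $\boldsymbol w$ satisfies*

$$\|\boldsymbol L\boldsymbol w\|\le\min\Big\{D^{I-1},\prod_{i=2}^I\sqrt{t_i}\Big\}\beta\|\boldsymbol w\|.$$

**Algorithm 1** Hierarchical thresholding with box rounding

```
Input: y, H, sparsity levels s.  Initialize x^0 = 0.
for k = 0, 1, 2, ... do
    z = x^k + H^T (y - H x^k)
    u = a best s hierarchically sparse approximation of z
    In each mode i, let S_i index the s_i slices of u of largest norm
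    x^{k+1} = restriction of u to S_I x ... x S_1
end for
```

**Theorem 1.** *Let $\boldsymbol H$ be a sum of $R$ Kronecker products, and set $\gamma=\min\{(R^2+1)^{I-1},\prod_{i=2}^I\sqrt{2s_i}\}$. If*

$$\delta^\square_{4\boldsymbol s}(\boldsymbol H)\le\frac1{4(1+\sqrt I)\gamma},$$

*then for every $\boldsymbol x\in\mathcal K_{\boldsymbol s}$, Algorithm 1 satisfies*

$$\|\boldsymbol x^k-\boldsymbol x\|\le2^{-k}\|\boldsymbol x\|+5(1+\sqrt I)\gamma\|\boldsymbol n\|.$$

**Complexity:** Each iteration costs two matrix-vector products and a number of sorts. The hierarchical approximation is computed level by level, as in Roth et al. (2020). The algorithm does not need to know the decomposition of $\boldsymbol H$.

For $R=1$, MSR has the better threshold. For unrestricted $R$, the threshold in Theorem 1 tends to zero as the sparsity grows. We next show that, under rETH, no constant can replace it.

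## 3 Self-Dual View of Kronecker-Supported Measuring

A reduction must write down $\boldsymbol y=\boldsymbol H\boldsymbol x$ without knowing $\boldsymbol x$, and $\boldsymbol H$ must be nearly isometric on every box. We meet both requirements by making $\boldsymbol x$ a fixed point of a known orthogonal transform.

**Self-dual signals:** Let $q$ be a power of two and $d$ be even, and put $s=q^{d/2}$ and $N=s^2$. Index both modes by $\mathbb F_q^d$. Let $\chi(t)=(-1)^{\operatorname{Tr}t}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. The Walsh–Hadamard matrix $F_{a,b}=\chi(a\cdot b)/s$ is symmetric and orthogonal. Consequently, so is the operator

$$\boldsymbol T:\boldsymbol X\mapsto\boldsymbol F\boldsymbol X^\top\boldsymbol F,\qquad T_{(a,b),(a',b')}=\chi(a\cdot b'+a'\cdot b)/N.$$

Every subspace $U$ of dimension $d/2$ has $\boldsymbol F\mathbf 1_U=\mathbf 1_{U^\perp}$. So $\boldsymbol T$ fixes the indicator of the $s\times s$ box $U\times U^\perp$.

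For a mask $\mathcal V\subseteq\mathbb F_q^d\times\mathbb F_q^d$ with coordinate projection $\boldsymbol P$, define the rational matrix

$$\boldsymbol H_{\mathcal V}=\begin{bmatrix}\frac12(\mathbf{Id}-\boldsymbol T)\boldsymbol P\\ \frac12(\mathbf{Id}-\boldsymbol T)\boldsymbol P\\ \mathbf{Id}-\boldsymbol P\\ \frac1s\mathbf 1^\top\boldsymbol P\end{bmatrix}.$$

**Lemma 2.** *Let $K\ge1$ be an integer, $\dim U=d/2$, and $U\times U^\perp\subseteq\mathcal V$. Suppose every box of size $Ks$ contains at most $s^2/K$ elements of $\mathcal V\setminus(U\times U^\perp)$. Then*

$$\boldsymbol H_{\mathcal V}\mathbf 1_{U\times U^\perp}=(0,\dots,0,s)^\top,\qquad \delta^\square_{Ks}(\boldsymbol H_{\mathcal V})\le\sqrt{12/K}.$$

The measurement vector reveals nothing about $U$. What remains is to build a mask with exactly one dense box.

**Dense boxes come from subspaces:** Our masks contain only orthogonal pairs. The following inverse theorem then lets us check subspaces in place of arbitrary boxes. Its constant is independent of $q$, which is essential.

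**Lemma 3.** *For every $K\ge1$, there is $K^*$ such that the following holds for every power of two $q\ge K^*$ and every even $d$. Let $A,B\subseteq\mathbb F_q^d$ have at most $Ks$ elements each. Let $\Gamma\subseteq A\times B$ consist of at least $s^2/K$ pairs with $a\cdot b=0$. Then some $\mathbb F_q$-subspace $U$ of dimension $d/2$ satisfies*

$$|\Gamma\cap(U\times U^\perp)|\ge s^2/K^*.$$

**Encoding a formula:** If $b\cdot\psi(a)$ vanishes on $U\times U^\perp$, then the map $\psi$ sends $U$ into itself. We use such conditions to force $U$ to be an algebra of functions that are constant on the classes of a partition. One coordinate can then store $\Delta$ bits through the class to which it belongs.

**Lemma 4.** *Fix a power of two $q\ge8$ and an integer $\Delta\ge1$, and put $g=2^\Delta$. Given a 3-CNF formula with at most $\nu$ variables and at most $\nu$ clauses, one can compute an even $d\le6\nu/\Delta+O_\Delta(1)$ and a list of $\nu^{O_{q,\Delta}(1)}$ masks of orthogonal pairs in $\mathbb F_q^d\times\mathbb F_q^d$. This takes time $\nu^{O_{q,\Delta}(1)}q^{2d}$.*

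*If the formula has exactly one satisfying assignment, then some mask $\mathcal V$ in the list and some subspace $U^*$ of dimension $d/2$ satisfy:*

1. *$U^*\times U^{*\perp}\subseteq\mathcal V$.*
2. *Every other subspace $U$ of dimension $d/2$ has $|\mathcal V\cap(U\times U^\perp)|\le4s^2/q$.*
3. *A known coordinate projection $\pi$ maps $U^*$ onto $\mathbb F_q^g$. The assignment can be computed in polynomial time from any $g$ elements of $U^*$ with linearly independent images under $\pi$.*

## 4 Lower Bound for General Measurement Matrices

**Theorem 2.** *Assume rETH. Fix integers $I,C\ge2$ and reals $\delta,\varepsilon\in(0,1)$. There is a constant $c=c(I,C,\delta)$ such that no randomized polynomial-time algorithm solves the following problem with probability at least $2/3$ on every input.*

- *Input: An integer $s$, a rational matrix $\boldsymbol H$ with at most $cs^I$ rows and with columns indexed by $[N]^I$, where $N=s^2$, and a vector $\boldsymbol y$.*
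- *Promise: $\delta^\square_{Cs}(\boldsymbol H)\le\delta$, and $\boldsymbol y=\boldsymbol H\boldsymbol x$ for the indicator $\boldsymbol x$ of a box with all sides exactly $s$.*
- *Output: A vector $\hat{\boldsymbol x}\neq\boldsymbol 0$ with $|\langle\hat{\boldsymbol x},\boldsymbol x\rangle|\ge\varepsilon\|\hat{\boldsymbol x}\|\|\boldsymbol x\|$.*

The output need not be sparse, and the algorithm may depend on all four constants. In particular, the theorem excludes any guarantee of the form $\|\hat{\boldsymbol x}-\boldsymbol x\|\le\frac12\|\boldsymbol x\|+c'\|\boldsymbol n\|$. Under the promise, $\boldsymbol x$ is uniquely determined, and exhaustive search over boxes recovers it stably. The row count is optimal in order, since injectivity on one box requires $s^I$ rows.

**Corollary 1.** *Assume rETH, and fix $C\ge2$ and $\delta,\varepsilon,\eta\in(0,1)$. Consider the problem of Theorem 2 with $I=2$, without the conditions $N=s^2$ and on the row count. It has no randomized polynomial-time algorithm even when $\boldsymbol H$ is given as a sum of at most $N^\eta$ Kronecker products.*

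**Comparison of the models:** The table lists when the RIC over each model guarantees polynomial-time recovery, for fixed $I\ge2$.

| Matrix | Standard or hierarchical | Kronecker-supported |
|---|---|---|
| One Kronecker product | Small constant RIC | Small constant RIC (MSR) |
| Sum of $R$ products, $R$ fixed | Small constant RIC | RIC below a constant depending on $R,I$ (Theorem 1) |
| General | Small constant RIC | No constant suffices under rETH (Theorem 2) |

**Scope:** Theorem 2 is a conditional worst-case result. It does not establish NP-hardness and does not address Gaussian matrices. For general matrices and equal sparsity levels, the range of RICs between order $s^{-(I-1)/2}$ and a constant remains open.

## 5 Conclusion

We examined how far the multi-stage guarantee for Kronecker-supported sparsity can be extended. Polynomial-time recovery survives for any fixed number of Kronecker summands, with a smaller isometry threshold. Under rETH, it fails for general matrices at every constant threshold. The absence of an IHT guarantee for this model on general matrices therefore cannot be repaired by a better thresholding rule, or by any other efficient decoder.

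## 6 Reproducibility Statement

The paper contains no experiments. All proofs are in Appendices A–F, and the external results they use are stated where they are needed.

## A Proof of Lemma 1

A hierarchically sparse $\boldsymbol w$ is a sum of at most $\prod_{i\ge2}t_i$ disjointly supported mode-1 fibers, each in $\mathcal K_{\boldsymbol t}$. The triangle and Cauchy–Schwarz inequalities give the second bound in the minimum.

For the first bound, let $\|\boldsymbol A\|_{[t]}$ be the maximum of $\|\boldsymbol A\boldsymbol u\|$ over $t$-sparse unit vectors $\boldsymbol u$. For hierarchically sparse $\boldsymbol w$,

$$\|(\otimes_i\boldsymbol A_i)\boldsymbol w\|\le\prod_i\|\boldsymbol A_i\|_{[t_i]}\,\|\boldsymbol w\|. \tag{2}$$

This is the argument behind He & Joseph (2026, Theorem 1). By induction, apply the lower factors to each mode-$I$ slice. At most $t_I$ slices are nonzero, so $\boldsymbol A_I$ then acts on $t_I$-sparse fibers.

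For $i\ge2$, the mode-$i$ factors of $\boldsymbol L$ span a space of dimension at most $D$. Equip it with $\|\cdot\|_{[t_i]}$. By Auerbach's lemma, it has a basis $(\boldsymbol A_{i,\rho})_\rho$ of norm-one matrices whose coordinate functionals also have norm one. By Hahn–Banach, each coordinate functional is a convex combination of functionals $\boldsymbol A\mapsto\boldsymbol v^\top\boldsymbol A\boldsymbol u$, with unit $\boldsymbol v$ and unit $t_i$-sparse $\boldsymbol u$.

Expanding in these bases gives

$$\boldsymbol L=\sum_{\rho_I,\dots,\rho_2}\boldsymbol A_{I,\rho_I}\otimes\cdots\otimes\boldsymbol A_{2,\rho_2}\otimes\boldsymbol B_{\rho},$$

where each $\boldsymbol B_\rho$ is a convex combination of matrices

$$(\boldsymbol v_I^\top\otimes\cdots\otimes\boldsymbol v_2^\top\otimes\mathbf{Id})\,\boldsymbol L\,(\boldsymbol u_I\otimes\cdots\otimes\boldsymbol u_2\otimes\mathbf{Id}).$$

The hypothesis gives $\|\boldsymbol B_\rho\|_{[t_1]}\le\beta$. Applying Equation 2 to the at most $D^{I-1}$ terms completes the proof. ∎

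## B Proof of Theorem 1

Write $\delta=\delta^\square_{4\boldsymbol s}(\boldsymbol H)\le1/8$ and $\boldsymbol G=\boldsymbol H^\top\boldsymbol H-\mathbf{Id}$. The error $\boldsymbol e=\boldsymbol x^k-\boldsymbol x$ is supported in a box of size $2\boldsymbol s$. Let $\boldsymbol\Pi$ be the projection onto that box.

Since $\boldsymbol\Pi$ is a Kronecker product, $\boldsymbol\Pi\boldsymbol G$ is a sum of $R^2+1$ Kronecker products. Two boxes of size $2\boldsymbol s$ lie in one of size $4\boldsymbol s$, so $\|\boldsymbol\Pi\boldsymbol G\boldsymbol w\|\le\delta\|\boldsymbol w\|$ on $\mathcal K_{2\boldsymbol s}$.

The set $\Omega=\operatorname{supp}\boldsymbol u\cup\operatorname{supp}\boldsymbol x$ is a $2\boldsymbol s$ hierarchical support. Applying Lemma 1 to $\boldsymbol\Pi\boldsymbol G$ and to $\boldsymbol H$, and taking adjoints, gives

$$\|(\boldsymbol G\boldsymbol e)_\Omega\|\le\gamma\delta\|\boldsymbol e\|,\qquad\|(\boldsymbol H^\top\boldsymbol n)_\Omega\|\le\gamma\sqrt{1+\delta}\,\|\boldsymbol n\|.$$

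The optimality of $\boldsymbol u$ implies $\|\boldsymbol z_\Omega-\boldsymbol u\|\le\|\boldsymbol z_\Omega-\boldsymbol x\|$. Since $\boldsymbol z-\boldsymbol x=-\boldsymbol G\boldsymbol e+\boldsymbol H^\top\boldsymbol n$,

$$\|\boldsymbol u-\boldsymbol x\|\le2\|(\boldsymbol z-\boldsymbol x)_\Omega\|\le2\gamma\big(\delta\|\boldsymbol e\|+\sqrt{1+\delta}\,\|\boldsymbol n\|\big).$$

In each mode, the discarded slices of $\boldsymbol u$ have total energy at most $\|\boldsymbol u-\boldsymbol x\|^2$, because $\boldsymbol x$ has at most $s_i$ nonzero slices. This is the tail argument of Foucart et al. (2020, Proposition 7). Hence $\|\boldsymbol x^{k+1}-\boldsymbol u\|\le\sqrt I\,\|\boldsymbol u-\boldsymbol x\|$, and

$$\|\boldsymbol x^{k+1}-\boldsymbol x\|\le\tfrac12\|\boldsymbol x^k-\boldsymbol x\|+\tfrac52(1+\sqrt I)\gamma\|\boldsymbol n\|.$$

Iterating proves the claim. ∎

## C Proof of Lemma 2

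The vector $\boldsymbol x=\mathbf 1_{U\times U^\perp}$ satisfies $\boldsymbol P\boldsymbol x=\boldsymbol T\boldsymbol x=\boldsymbol x$ and $\mathbf 1^\top\boldsymbol x=s^2$. This gives the first claim.

Since $(\mathbf{Id}-\boldsymbol T)^2=2(\mathbf{Id}-\boldsymbol T)$,

$$\boldsymbol H_{\mathcal V}^\top\boldsymbol H_{\mathcal V}-\mathbf{Id}=\boldsymbol P\left(\tfrac1N\mathbf 1\mathbf 1^\top-\boldsymbol T\right)\boldsymbol P.$$

Every entry of this matrix is $0$ or $2/N$. An entry vanishes if either index is outside $\mathcal V$. It also vanishes if both indices lie in $U\times U^\perp$, because then $a\cdot b'=a'\cdot b=0$.

The principal submatrix on a box of size $Ks$ therefore has at most $2N(N/K)+(N/K)^2\le3N^2/K$ nonzero entries. Its Frobenius norm, and hence its spectral norm, is at most $\sqrt{12/K}$. ∎

## D Proof of Lemma 3

For a set $A$, let $E(A)$ count the solutions of $a_1+a_2=a_3+a_4$ in $A$. We use the following combination of the Balog–Szemerédi–Gowers theorem and Ruzsa's theorem (Balog & Szemerédi, 1994; Gowers, 1998; Ruzsa, 1999).

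**Fact 1.** *For every $K_1$, there is $K_2$, independent of $D$, with the following property. If a nonempty $A\subseteq\mathbb F_2^D$ has $E(A)\ge|A|^3/K_1$, then some coset of a subgroup of size at most $K_2|A|$ contains at least $|A|/K_2$ elements of $A$.*

Below, $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants depending only on $K$. We assume that $q$ exceeds a sufficiently large such constant. A *subgroup* is an additive subgroup of $\mathbb F_q^d$, that is, an $\mathbb F_2$-subspace.

For sets $A',B'$, put

$$S_\lambda(A',B')=\sum_{a\in A',\,b\in B'}\chi(\lambda\,a\cdot b).$$

The number of orthogonal pairs in $A'\times B'$ is $q^{-1}\sum_{\lambda\in\mathbb F_q}S_\lambda$, and $|S_\lambda|\le|A'||B'|$. So, if $|A'|,|B'|\lesssim s$ and there are $\gtrsim s^2$ orthogonal pairs, then

$$S_\lambda(A',B')\gtrsim s^2\quad\text{for}\ \gtrsim q\ \text{nonzero values of }\lambda. \tag{3}$$

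**Step 1: Passing to cosets.** Let $A_0$ consist of the elements of $A$ lying in at least $s/(2K^2)$ pairs of $\Gamma$. These elements carry at least $s^2/(2K)$ pairs, so Equation 3 applies to $(A_0,B)$. For a resulting $\lambda\ne0$, Hölder's inequality and orthogonality of characters give

$$s^8\lesssim S_\lambda(A_0,B)^4\le|B|^3\sum_{b\in\mathbb F_q^d}\Big(\sum_{a\in A_0}\chi(\lambda\,a\cdot b)\Big)^4=|B|^3s^2E(A_0).$$

Thus $E(A_0)\gtrsim s^3$, which also forces $|A_0|\asymp s$. By Fact 1, a coset $a_0+W$ with $|W|\asymp s$ contains $\gtrsim s$ elements of $A_0$. These elements carry $\gtrsim s^2$ pairs of $\Gamma$.

Repeat the argument on those pairs with the two sides exchanged. This gives a coset $b_0+W'$ with $|W'|\asymp s$ and

$$\big|\Gamma\cap\big((a_0+W)\times(b_0+W')\big)\big|\gtrsim s^2. \tag{4}$$

**Step 2: $W$ is almost invariant under scalars.** We use the subspace metric

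$$\operatorname{dist}(V,V')=\dim_{\mathbb F_2}(V+V')-\dim_{\mathbb F_2}(V\cap V').$$

It is preserved by multiplication by nonzero scalars, and by taking annihilators with respect to $\chi(a\cdot b)$. Let $W^\circ$ be the annihilator of $W'$, so that $|W^\circ|=s^2/|W'|\asymp s$.

The sum of $\chi(\lambda\,a\cdot b)$ over $b\in b_0+W'$ vanishes unless $\lambda a\in W^\circ$. Therefore,

$$|S_\lambda(a_0+W,b_0+W')|\le|W'|\,|W\cap\lambda^{-1}W^\circ|.$$

By Equations 3 and 4, there is a set $\Lambda$ of $\gtrsim q$ nonzero scalars for which $W\cap\lambda^{-1}W^\circ$ has bounded index in $W$.

For distinct $\lambda_1,\lambda_2\in\Lambda$, the subgroup $W\cap\lambda_1^{-1}W^\circ\cap\lambda_2^{-1}W^\circ$ also has bounded index. Multiplication by $\lambda_1+\lambda_2\ne0$ maps it injectively into $W^\circ$. Hence

$$\operatorname{dist}\big((\lambda_1+\lambda_2)W,W^\circ\big)\lesssim1. \tag{5}$$

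Fix $\xi\ne0$. Since $|\Lambda|^2>q$, the map $(\lambda,\lambda')\mapsto\lambda+\xi\lambda'$ on $\Lambda^2$ has a collision. So $\lambda_1+\lambda_2=\xi(\lambda_3+\lambda_4)\ne0$ for some $\lambda_1,\dots,\lambda_4\in\Lambda$. Equation 5 and the triangle inequality now give

$$\operatorname{dist}(\xi W,W)\lesssim1\quad\text{for every }\xi\ne0.$$

**Step 3: Rounding to an $\mathbb F_q$-subspace.** For a subgroup $V$, define

$$f(V)=\frac1{q-1}\sum_{\xi\ne0}\operatorname{dist}(V,\xi W).$$

With dimensions over $\mathbb F_2$, we have $\operatorname{dist}(V,W)=2\dim(V+W)-\dim V-\dim W$. The function $V\mapsto\dim(V+W)$ is submodular, and $V\mapsto\dim V$ is modular. Thus

$$f(V+V')+f(V\cap V')\le f(V)+f(V').$$

The minimizers of $f$ are therefore closed under intersection. Let $U$ be the smallest one. Since $f(\xi V)=f(V)$, the subgroup $U$ is invariant under all nonzero scalars, so it is an $\mathbb F_q$-subspace. Invariance also gives

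$$\operatorname{dist}(U,W)=f(U)\le f(W)\lesssim1.$$

Hence $|U|\asymp s$. The ratio $|U|/s$ is an integer power of $q$, so it equals one. By Equation 5 and invariance, $\operatorname{dist}(U,W^\circ)\lesssim1$. Taking annihilators gives $\operatorname{dist}(U^\perp,W')\lesssim1$.

**Step 4: Removing the shifts.** The product of cosets in Equation 4 is covered by boundedly many cosets of $U\times U^\perp$. One of these, $(a_1+U)\times(b_1+U^\perp)$, contains $\gtrsim s^2$ pairs of $\Gamma$. On it,

$$(a_1+u)\cdot(b_1+u')=a_1\cdot b_1+u\cdot b_1+a_1\cdot u'$$

is an affine function of $(u,u')$. It vanishes on more than a $1/q$ fraction of its domain, so it vanishes identically. Thus $a_1\in U$ and $b_1\in U^\perp$, and the coset is $U\times U^\perp$ itself. ∎

## E Proof of Lemma 4

**Words and constraints.** Add fewer than $\Delta$ variables, each forced to zero by a unit clause. Split the variables into $m\le\nu/\Delta+1$ *words* $z_1,\dots,z_m$ with values in $\Sigma=\{0,1\}^\Delta$.

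Split the clauses into at most $\nu/(\Delta(g+1))+2$ groups of at most $\Delta(g+1)$ clauses. Put $\kappa=3\Delta(g+1)$ and $h=g^\kappa$. Repeating words if necessary, group $j$ is a *constraint*

$$(z_{\iota(j,1)},\dots,z_{\iota(j,\kappa)})\in\mathcal R_j\subseteq\Sigma^\kappa.$$

Partition the constraints into *batches* of at most $h$ constraints, where batch $\alpha$ has a common relation $\mathcal R_\alpha$. There are at most $2^h$ relations, so we can arrange that at most $2^h$ batches have fewer than $h$ members.

**Coordinates.** The coordinates are divided into *cells*, which contain *anchors* and *nodes*.

- The *source cell* has anchor set $\Sigma$ and one node for each word.
- Each batch $\alpha$ has $g+1$ identical *batch cells*. Each has anchor set $\mathcal R_\alpha$ and one node for each constraint in $\alpha$.

Let these cells have $d_0$ coordinates in total, of which $g_0$ are anchors. A batch cell has at most $2h$ coordinates, so $d_0\le3\nu/\Delta+O_\Delta(1)$. Add a *free cell* with $d_0-g_0$ coordinates and a *null cell* with $g_0$ coordinates. The total is $d=2d_0$.

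**Maps.** Let $\Psi$ consist of the following maps $\mathbb F_q^d\to\mathbb F_q^d$. Unspecified output coordinates are zero.

- (a) The projection onto each cell.
- (b) The constant maps whose values are the indicator of the source cell, the indicator of a batch cell, or a standard basis vector of the free cell.
- (c) The coordinatewise cube.
- (d) The maps copying one cell of a batch to another cell of that batch.
- (e) For each batch $\alpha$ and $l\in[\kappa]$, a map $\psi_{\alpha,l}$ from the source cell to the first cell of $\alpha$. It writes $a_{\tau_l}$ at anchor $\tau\in\mathcal R_\alpha$, and $a_{\iota(j,l)}$ at node $j$.

**Masks.** Put $\theta=2h\kappa q^{h+1}$. Let $\boldsymbol Q$ be a binary matrix with $m$ columns and $O(\theta\log(2m))$ rows, in which any set of at most $\theta$ columns is independent. For example, write a Vandermonde matrix with $\theta$ rows, over a binary field of size at least $m$, in bits. The columns remain independent over $\mathbb F_q$.

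For each binary matrix $\boldsymbol Y$ with the same number of rows and with columns indexed by $\Sigma$, define a mask. It consists of the pairs $(a,b)$ satisfying:

- (V1) $b\cdot\psi(a)=0$ for all $\psi\in\Psi$.
- (V2) $a$ vanishes on the null cell, and $\boldsymbol Qa_{[m]}=\boldsymbol Ya_\Sigma$ on the source cell.
- (V3) In every batch cell where $a$ vanishes on all anchors, it also vanishes on all nodes.

Summing (V1) over the maps in (a) gives $a\cdot b=0$. There are $\nu^{O_{q,\Delta}(1)}$ choices of $\boldsymbol Y$, and membership in a mask can be tested in polynomial time. This proves the size and time bounds.

**Properties 1 and 3.** Let $z^*$ be the unique satisfying assignment. It labels every node with an anchor of its own cell. Word $i$ receives $z_i^*$, and constraint $j$ receives $(z^*_{\iota(j,l)})_{l\in[\kappa]}$.

Let $U^*$ consist of the vectors that vanish on the null cell and take the same value at each node as at its label. Its dimension is $g_0+(d_0-g_0)=d/2$. Every map in $\Psi$ sends $U^*$ into itself, and every vector of $U^*$ satisfies (V3).

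Choose the $\boldsymbol Y$ whose column $\sigma$ is the sum of the columns $i$ of $\boldsymbol Q$ with $z_i^*=\sigma$. Then (V2) also holds on $U^*$. Let $\mathcal V$ be the corresponding mask. Property 1 follows.

For Property 3, take $\pi(a)=a_\Sigma$. Given $g$ elements of $U^*$ with independent images, $z_i^*$ is the only $\sigma$ for which $a_i=a_\sigma$ in all of them.

**Property 2.** Let $\dim U=d/2$, and suppose more than a $4/q$ fraction of $U\times U^\perp$ lies in $\mathcal V$. We show that $U=U^*$.

*Step 1: Algebraic structure.* Conditions (V1) and (V2) are polynomial equations of degree at most four. By the Schwartz–Zippel lemma, they hold on all of $U\times U^\perp$. Hence $\psi(U)\subseteq U$ for every $\psi\in\Psi$.

By (a), $U$ is the direct sum of its projections onto the cells. It contains the whole free cell by (b), and is zero on the null cell by (V2). Let $U_0$ be its source component. By (d), all cells of batch $\alpha$ have the same component $U_\alpha$.

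Each component $V\in\{U_0,U_\alpha\}$ contains $\mathbf 1$ and is closed under cubing. Expanding $(u+\lambda u')^3$ gives

$$\lambda u^2u'+\lambda^2uu'^2\in V\quad\text{for all }u,u'\in V,\ \lambda\in\mathbb F_q.$$

Using two distinct nonzero values of $\lambda$ gives $u^2u'\in V$. With $u'=\mathbf 1$, we see that squaring maps $V$ into itself. Squaring is injective in characteristic two, so it is onto $V$. Thus $V$ is a unital algebra under coordinatewise multiplication.

*Step 2: The anchors determine the source component.* Suppose a nonzero $u\in U_0$ vanishes on $\Sigma$. By (V2), $\boldsymbol Qu_{[m]}=0$, so $u$ is nonzero on more than $\theta$ words.

Every word occurs in a constraint, since the satisfying assignment is unique. A batch involves at most $h\kappa$ words. So, for at least $2q^{h+1}$ batches $\alpha$, some $\psi_{\alpha,l}(u)$ is a nonzero element of $U_\alpha$ that vanishes on the anchors.

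For such a batch, the vectors of $U_\alpha$ vanishing on the anchors form a nonzero subspace of codimension at most $h$. A uniform $a\in U$ therefore violates (V3) in the first cell of that batch with probability at least $q^{-h}/2$. These events are independent, because $U$ is a direct sum over cells. The probability that (V3) holds is at most

$$(1-q^{-h}/2)^{2q^{h+1}}\le e^{-q}<4/q,$$

a contradiction. Restriction to $\Sigma$ is thus injective on $U_0$, and $\dim U_0\le g$.

*Step 3: Counting dimensions.* The condition $\dim U=d/2$ reads

$$\dim U_0+(g+1)\sum_\alpha\dim U_\alpha=g+(g+1)\sum_\alpha|\mathcal R_\alpha|. \tag{6}$$

Reducing modulo $g+1$ gives $\dim U_0=g$. So restriction is an algebra isomorphism $U_0\to\mathbb F_q^\Sigma$.

Evaluation at word $i$ is then a unital algebra homomorphism $\mathbb F_q^\Sigma\to\mathbb F_q$. Every such homomorphism is evaluation at a point. Hence there are $z_i\in\Sigma$ with $a_i=a_{z_i}$ for all $a\in U_0$.

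By (e), the restriction of $U_\alpha$ to $\mathcal R_\alpha$ contains every function of a single entry $\tau_l$. These functions generate the algebra $\mathbb F_q^{\mathcal R_\alpha}$, so $\dim U_\alpha\ge|\mathcal R_\alpha|$. Equation 6 forces equality for every $\alpha$. As before, each node $j$ has an anchor $\tau^j\in\mathcal R_\alpha$ whose value it shares throughout $U_\alpha$.

Applying this to $\psi_{\alpha,l}(a)$ gives $a_{z_{\iota(j,l)}}=a_{\tau^j_l}$ for all $a\in U_0$. Therefore $\tau^j_l=z_{\iota(j,l)}$, and $z$ satisfies every constraint. By uniqueness, $z=z^*$ and $U=U^*$. ∎

## F Proofs of Theorem 2 and Corollary 1

We use two published facts.

**Fact 2.** *Under rETH, it is false that for every $\zeta>0$ a bounded-error randomized $O(2^{\zeta\nu})$-time algorithm finds the solution of every uniquely satisfiable 3-CNF formula with at most $\nu$ variables and $\nu$ clauses.*

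Calabro et al. (2008) prove that subexponential randomized algorithms for Unique 3-SAT would refute rETH, with size measured by the number of variables. For any $\zeta>0$, the sparsification lemma (Impagliazzo et al., 2001) writes a formula, in time $2^{\zeta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\zeta\nu}$ formulas on the same variables with $O_\zeta(\nu)$ clauses each. If the original formula has at most one solution, so does each of these. Together, the two results give Fact 2.

**Fact 3** (Baraniuk et al., 2008, Lemma 5.1 and its proof)**.** *Let $\boldsymbol\Phi$ have $M$ rows and independent uniform entries $\pm M^{-1/2}$. On a fixed $k$-dimensional subspace, it preserves all squared norms within a factor $1\pm\delta'$, except with probability at most $2\exp(c_1k-c_2M)$. The constants $c_1,c_2>0$ depend only on $\delta'\in(0,1)$.*

**Proof of Theorem 2.** Let $c$ be the constant determined in Step 2, and suppose an algorithm $\mathcal A$ solves the problem. Put

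$$K=\max\{C,\lceil108/\delta^2\rceil\}.$$

Take $K^*$ from Lemma 3, and fix a power of two $q>\max\{4K^*,8,4/\varepsilon^2\}$. These constants do not depend on $\Delta$.

Given a formula as in Fact 2, apply Lemma 4. We carry out Steps 2 and 3 for every mask in the list, stop $\mathcal A$ if it exceeds its time bound, and verify every proposed assignment. It suffices to analyze the mask $\mathcal V$ supplied by the lemma.

*Step 1: The promise holds.* Suppose a box of size $Ks$ contains at least $s^2/K$ elements of $\mathcal V\setminus(U^*\times U^{*\perp})$. Apply Lemma 3 to this set $\Gamma$. It gives a subspace $U$ of dimension $d/2$ with

$$|\Gamma\cap(U\times U^\perp)|\ge s^2/K^*>4s^2/q.$$

Property 2 forces $U=U^*$, which contradicts the definition of $\Gamma$. Lemma 2 therefore applies. It gives $\delta^\square_{Cs}(\boldsymbol H_{\mathcal V})\le\delta/3$ and a known measurement of $\mathbf 1_{U^*\times U^{*\perp}}$.

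*Step 2: More modes and fewer rows.* Set

$$\boldsymbol H'=\boldsymbol H_{\mathcal V}\otimes\mathbf{Id}_N^{\otimes(I-2)},\qquad\boldsymbol x=\mathbf 1_{U^*\times U^{*\perp}}\otimes\mathbf 1_{[s]}^{\otimes(I-2)}.$$

The RIC bound holds slice by slice, and $\boldsymbol H'\boldsymbol x$ is still known.

It suffices to consider at most $N^{ICs}\le\exp(2ICs^I)$ maximal boxes. Each has an image under $\boldsymbol H'$ of dimension at most $(Cs)^I$. Apply Fact 3 with $\delta'=\delta/3$ and take a union bound. For some $c=c(I,C,\delta)$, we can choose $M\le cs^I$ to be a power of four such that $\boldsymbol H=\boldsymbol\Phi\boldsymbol H'$ has $\delta^\square_{Cs}(\boldsymbol H)\le\delta$ with probability at least $0.9$.

The entries of $\boldsymbol H$ and $\boldsymbol y=\boldsymbol\Phi\boldsymbol H'\boldsymbol x$ are rationals with $O(\log N)$ bits. Run $\mathcal A$ on this input.

*Step 3: Decoding.* Suppose $\mathcal A$ succeeds. Let $p(a)$ be the fraction of $\|\hat{\boldsymbol x}\|^2$ in the slice whose first index is $a\in\mathbb F_q^d$. Each nonzero slice of $\boldsymbol x$ has $s^{I-1}$ entries, so Cauchy–Schwarz gives

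$$\sum_{a\in U^*}\sqrt{p(a)}\ge\varepsilon\sqrt s.$$

A proper subspace $V$ of $U^*$ contributes at most $\sqrt{s/q}\le\varepsilon\sqrt s/2$ to this sum. Applying Cauchy–Schwarz to the remaining terms gives

$$p(U^*\setminus V)\ge\varepsilon^2/4.$$

Draw $g$ independent samples from $p$. The preimage in $U^*$ of a proper subspace of $\mathbb F_q^g$ is a proper subspace. So, with probability at least $(\varepsilon^2/4)^g$, all samples lie in $U^*$ and have independent images under $\pi$. Property 3 then yields the satisfying assignment. A number of repetitions depending only on $\Delta$ and $\varepsilon$ raises the success probability above $2/3$.

*Step 4: Running time.* The total time is $\nu^{O_{q,\Delta}(1)}N^\omega$, where $\omega$ depends on $I$ and $\mathcal A$ but not on $\Delta$. Since

$$\log_2N=d\log_2q\le\frac{6\log_2q}{\Delta}\,\nu+O_{q,\Delta}(1),$$

this is $O(2^{\zeta\nu})$ for any prescribed $\zeta>0$ once $\Delta$ is large enough. That contradicts Fact 2. ∎

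**Proof of Corollary 1.** Take an instance of Theorem 2 with $I=2$ and mode size $N_0$. Choose $N=\lceil(N_0^2+2)^{1/\eta}\rceil$, which is polynomial in $N_0$. For $\boldsymbol X\in\mathbb R^{N\times N}$, measure its leading $N_0\times N_0$ block with $\boldsymbol H$, and observe every other entry directly. Extend the signal and the measurement by zeros. The RIC does not increase.

The map on the leading block is a sum of $N_0^2$ Kronecker products, one for each column of $\boldsymbol H$. The direct observations form two more Kronecker products. Placing the three outputs in separate diagonal blocks of one array expresses the whole map as a sum of $N_0^2+2\le N^\eta$ Kronecker products, and only introduces zero rows.

Restricting an estimate to the leading block cannot decrease its correlation with the signal. An algorithm for the enlarged problem would therefore contradict Theorem 2. ∎
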